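# Group testing near the error threshold: a range in which the random bound is tight

Claude

*Autonomous unpublished manuscript*

## 1 Error-correcting disjunct matrices near the threshold

A pooling design used in practice has to survive wrong test outcomes. Ngo and Rudra [11] study how many non-adaptive tests are needed to identify at most $d$ positives among $N$ items when an adversary corrupts some of the outcomes. As in the error-free problem, their lower bound falls short of the random construction by a logarithmic factor.

For large $N$, the fraction of outcomes that can be corrected is limited by a threshold $\rho_d\approx 1/(ed)$, found by D'yachkov, Rykov and Rashad [4]. We ask how many tests are needed to come within a factor $1-\varepsilon$ of this threshold. We prove that the answer is

$$\Theta\left(\frac{d^2\ln N}{\varepsilon^2}\right)\qquad\text{whenever } N\ge d^5 \text{ and } d^{-1/4}\le\varepsilon\le(\ln N)^{-6}.$$

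Thus, in this range, random matrices are optimal up to an absolute constant, with no logarithmic gap. The range requires $d\ge(\ln N)^{24}$. For large $N$ it is non-empty when $d=N^\alpha$ with any fixed $0<\alpha\le 1/5$. We do not close the gap for error-free matrices, for constant $\varepsilon$, or for fixed $d$.

### 1.1 The error threshold

We use the notation of [11]. Column $a$ of a binary $t\times N$ matrix $\mathbf M$ is written $\mathbf M^a$ and is viewed as a set of rows. For a set $S$ of columns, $\mathbf M[S]=\bigcup_{b\in S}\mathbf M^b$. We always assume $N>d$.

**Definition 1.1** (Error-correcting disjunct matrix)**.** The matrix $\mathbf M$ is *$d^r$-disjunct* if $|\mathbf M^a\setminus\mathbf M[S]|\ge r$ whenever $|S|\le d$ and $a\notin S$. The least number of rows of such a matrix with $N$ columns is $t(d,r,N)$.

A matrix is *$(d,e_0,e_1)$-separable* if every set of at most $d$ positives is determined by the outcomes, even after $e_0$ false positives and $e_1$ false negatives. Put $r=e_0+e_1+1$. Then every $d^r$-disjunct matrix is $(d,e_0,e_1)$-separable, and every $(d,e_0,e_1)$-separable matrix is $(d-1)^r$-disjunct [11, Sections 1.2 and 1.3]. Lower bounds for disjunct matrices therefore apply to all decoders.

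Consider a row in which a fraction $z$ of the entries are ones. It contains a random column and misses $d$ further independent random columns with probability $z(1-z)^d$. This probability is at most

$$\rho_d:=\frac{d^d}{(d+1)^{d+1}},\qquad\text{where}\quad \frac1{e(d+1)}<\rho_d<\frac1{ed}.$$

Summing over the rows gives $(1-d/N)r\le\rho_dt$ for every $d^r$-disjunct matrix.

**Definition 1.2** (Gap to the threshold)**.** For $0<\varepsilon<1$, let $t^*(d,\varepsilon,N)$ be the least $t\ge1$ for which there is a $t\times N$ matrix that is $d^r$-disjunct with $r\ge(1-\varepsilon)\rho_dt$.

### 1.2 Lower bounds

#### 1.2.1 Known bounds

Let $R_d(\rho)$ be the upper limit, as $t\to\infty$, of $(\log_2N)/t$, where $N$ is the largest number of columns of a $d^{\lceil\rho t\rceil}$-disjunct matrix with $t$ rows. Near the threshold, the results of [4] read as follows (see [11, Section 1.4.1]).

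**Theorem 1.3** (D'yachkov–Rykov–Rashad, 1989)**.** *We have $R_d(\rho)=0$ for $\rho\ge\rho_d$, and*

$$\Omega(\varepsilon^2/d^2)\le R_d\big((1-\varepsilon)\rho_d\big)\le\varepsilon .$$

We will use the following classical bound (see [11, Proposition 1.13]).

**Proposition 1.4** (Bassalygo, 1975)**.** $t(d,1,N)\ge\min\left\{\binom{d+2}2,N\right\}$.

For large $N$, the error-free bound $\Omega(d^2\ln N/\ln d)$ is due to D'yachkov and Rykov [3], with later proofs by Ruszinkó [12] and Füredi [5]. Ngo and Rudra [11] show that $t(d,r,N)$ lies between $\Omega(d^2\ln N/\ln d+dr)$ and $O(d^2\ln(N/d)+dr)$. The same factor $\ln d$ separates the best bounds for $r$ proportional to $t$ recorded in the recent paper [10]. These lower bounds do not grow as $\varepsilon\to0$.

The logarithmic loss is not always an artifact of the proofs. Suppose $N\le d^k$ with $k$ fixed. The Kautz–Singleton construction [8], over a field with between $2kd$ and $4kd$ elements, has only $O(d^2)$ rows and achieves $r\ge t/(8kd)$. So, well below the threshold, algebraic matrices beat the random bound by a factor of order $\ln N$.

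For $d=1$ the problem is essentially that of binary codes of relative distance $(1-\varepsilon)/2$. There, the linear programming bound [9] and the rank bound [1] both miss the random bound by a factor $\ln(1/\varepsilon)$.

#### 1.2.2 Our bounds

Our main result is proved in Section 2.

**Theorem 1.5.** *There is an absolute constant $c_0>0$ such that, if $N\ge d^5$ and $d^{-1/4}\le\varepsilon\le1/2$, then*

$$t^*(d,\varepsilon,N)\ \ge\ c_0\,\frac{d^2}{\varepsilon^2}\,\min\left\{\ln N,\ \varepsilon^{-1/6}\right\}.$$

To our knowledge, no lower bound of order $d^2/\varepsilon^2$ was previously known, even up to logarithmic factors.

The theorem does not determine the rate for fixed $d$. In that regime a much simpler argument shows that the correct exponent of $\varepsilon$ in Theorem 1.3 is $2$. It uses the following consequence of the Kabatiansky–Levenshtein bound [7]. For fixed $0<s\le1/2$, a set of unit vectors in $\mathbb R^t$ with pairwise inner products at most $s$ has size at most $2^{(O(s^2\ln(1/s))+o(1))t}$.

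**Proposition 1.6.** *For all $d\ge1$ and $0<\varepsilon\le1/2$, we have $R_d((1-\varepsilon)\rho_d)=O(\varepsilon^2\ln(1/\varepsilon))$.*

*Proof.* We may assume $\varepsilon\le1/64$ and $N\ge d/\varepsilon$. Let $x_a$ be the columns and $p$ their average. Put

$$B(y,y')=\sum_i(1-p_i)^{d-1}y_i(1-y_i'),\qquad r'=(1-2\varepsilon)\rho_dt.$$

Choosing the unspecified columns at random shows that $B(x_a,p)$, $B(p,x_b)$ and, for $a\ne b$, $B(x_a,x_b)$ are all at least $r'$. The first two have average $B(p,p)\in[r',\rho_dt]$. Hence at least half of the columns satisfy $B(x_a,p)+B(p,x_a)\le2r'+8\varepsilon\rho_dt$. For such columns $a$ and $b$, the inner product

$$\sum_i(1-p_i)^{d-1}(x_{a,i}-p_i)(x_{b,i}-p_i)=B(x_a,p)+B(p,x_b)-B(x_a,x_b)-B(p,p)$$

is at most $16\varepsilon\rho_dt$ if $a\ne b$, and at least $(1-4\varepsilon)\rho_dt$ if $a=b$. After normalizing, we have at least $N/2$ unit vectors with pairwise inner products at most $32\varepsilon$. □

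### 1.3 Probabilistic upper bounds

The matching upper bound is the standard random coding argument (compare [4]).

**Proposition 1.7.** *If $\varepsilon^2\rho_dt>2(d+1)\ln N$, then some $t\times N$ matrix is $d^r$-disjunct with $r\ge(1-\varepsilon)\rho_dt$.*

*Proof.* Set each entry to $1$ independently with probability $1/(d+1)$. For $|S|=d$ and $a\notin S$, the size of $\mathbf M^a\setminus\mathbf M[S]$ is binomial with mean $\rho_dt$. By the Chernoff bound, it is below $(1-\varepsilon)\rho_dt$ with probability at most $e^{-\varepsilon^2\rho_dt/2}$. There are at most $N^{d+1}$ pairs $(a,S)$. □

Together with Theorem 1.5, this gives the tight bound.

**Corollary 1.8.** *If $d\ge2$, $N\ge d^5$ and $d^{-1/4}\le\varepsilon\le(\ln N)^{-6}$, then $t^*(d,\varepsilon,N)=\Theta(d^2\ln N/\varepsilon^2)$.*

In terms of the number of errors, we obtain the optimal number of tests including the order of its second term.

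**Corollary 1.9.** *Let $d$ be sufficiently large, $N\ge d^5$ and $d(\ln N)^{13}\le r\le d^{3/2}$. Then*

$$t(d,r,N)=\frac r{\rho_d}+\Theta\left(\sqrt{d^3r\ln N}\right).$$

*The same formula gives the least number of rows of a $(d,e_0,e_1)$-separable matrix with $e_0+e_1+1=r$.*

*Proof.* For the upper bound, apply Proposition 1.7 with $\varepsilon=\sqrt{2(d+1)\ln N/r}$ and $t=\lceil r/((1-\varepsilon)\rho_d)\rceil$.

For the lower bound, both kinds of matrices are $(d-1)^r$-disjunct. Let $\varepsilon=\alpha\sqrt{d\ln N/r}$ for a small constant $\alpha$. For large $d$ we have $(d-1)^{-1/4}\le\varepsilon\le(\ln N)^{-6}$. If $r\ge(1-\varepsilon)\rho_{d-1}t$, then $t=O(dr)$, whereas Theorem 1.5 gives $t=\Omega(dr/\alpha^2)$. This is impossible for small $\alpha$. Hence

$$t>\frac{(1+\varepsilon)r}{\rho_{d-1}}\ge\frac r{\rho_d}-O(r)+\Omega\left(\sqrt{d^3r\ln N}\right).$$

The term $O(r)$ is negligible because $r\le d^{3/2}$. □

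### 1.4 Constant gaps

The formula in Corollary 1.8 cannot hold for all parameters. When $\varepsilon$ is constant and $N\le d^2$, the factor $\ln N$ disappears.

**Proposition 1.10.** *For each fixed $0<\varepsilon\le1/2$ and all $N\le d^2$, we have $t^*(d,\varepsilon,N)=O_\varepsilon(d^2)$.*

*Proof.* Put $\eta=\varepsilon/5$. By Proposition 1.7 we may assume $d\ge2/\eta$. Choose a power of two $Q$ with $1/\eta\le d/Q<2/\eta$. Let $k=\lceil d/Q\rceil$, and choose a power of two $K$ with $k^2\le K<2k^2$. Identify the additive group of the field $\mathbb F$ of order $QK$ with $V\times V'$, where $|V|=Q$ and $|V'|=K$.

The columns are the maps $f=(f_1,f_2):s\mapsto\alpha s+\beta$ with $\alpha\in\mathbb F$ and $\beta\in V\times\{0\}$. There are $Q^2K\ge d^2$ of them. Two distinct maps agree at no more than one point, and their first components agree at no more than $K$ points.

The rows are the triples $(s,y,\varphi)$ with $s\in\mathbb F$, $y\in V$ and $\varphi:V'\to[k]$. Such a row belongs to $f$ if $f_1(s)=y$ and $\varphi(f_2(s))=1$. Thus $t=Q^2Kk^K=O_\varepsilon(d^2)$, and each column has weight $t/(Qk)$.

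Fix $f$ and a set $S$ of at most $d$ other columns. Let $n_s$ count the $g\in S$ with $g_1(s)=f_1(s)$. The average of $n_s$ over $s$ is at most $d/Q\le k$. For all but a fraction $d/(QK)\le1/k$ of the points $s$, no $g\in S$ has $g(s)=f(s)$. At each such point, at least a fraction $(1-1/k)^{n_s}$ of the rows of $f$ are uncovered. By convexity, and since $Qk\le(1+\eta)d$,

$$\frac rt\ge\frac{(1-1/k)^k-1/k}{Qk}\ge\frac{1-4\eta}{e(1+\eta)d}\ge(1-\varepsilon)\rho_d.\qquad\square$$

**Remark 1.11.** The construction also works for any $N$ maps $[n]\to V\times V'$ whose pairwise differences take each value at most $(1+\eta)n/(QK)$ times. It then gives gap $O(\eta)$ with $O_\eta(dn)$ rows. So a lower bound $\Omega(d^2\ln N)$ for constant $\varepsilon$ and all $N\ge d^5$ would show that random almost-universal hash families of this kind have optimal size up to a constant, for small fixed $\eta$. As far as we know, that is open.

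**Open Problem 1.12.** Does Corollary 1.8 remain true as $N\to\infty$ with $d$ and $\varepsilon$ fixed, say for $\varepsilon=d^{-1/4}$? What is its analog for list-disjunct matrices?

## 2 Proof of the lower bound

We choose a column $a$ and half of the positives at random. The other half are drawn from a distribution that slightly favors columns avoiding the first half inside $\mathbf M^a$. Two typical columns meet in about $m\approx t/d^2$ rows. A bias of strength $\theta$ costs about $\theta^2m$ in entropy and covers an extra $\Omega(\theta)$ fraction of $\mathbf M^a$. Since $\ln N$ entropy is available, this should force $\varepsilon=\Omega(\sqrt{\ln N/m})$.

The danger is that the favored columns overlap one another and cancel the gain. Sections 2.1–2.3 develop the structure needed to rule this out, and Section 2.4 chooses the positives.

The averaging step in Section 2.1 refines the Plotkin-type bound of [4]. Fixing half of the variables at random and letting the others respond is a familiar idea from cuts and constraint satisfaction [2, 13]. Lemma 2.1 is a duality argument in the spirit of the hard-core lemma [6]. Lemma 2.3 uses the positivity of powers of an inner product, as in [7, 14].

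Fix a $t\times N$ matrix $\mathbf M$ that is $d^r$-disjunct with $r\ge(1-\varepsilon)\rho_dt$, where $N\ge d^5$ and $d\ge\varepsilon^{-4}$. Put

$$\rho=\rho_d,\quad q=\frac1{d+1},\quad w=qt,\quad m=q^2t,\quad n=\lfloor d/2\rfloor,\quad n'=d-n,\quad L=\min\{\ln N,\varepsilon^{-1/6}\}.$$

Note that $\rho=q(1-q)^d=\Theta(q)$ and $nq\le1/2$.

We will choose a large constant $A\ge1$, and then constants $\gamma,\varepsilon_0\in(0,1)$ that are small in terms of $A$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute and do not depend on $A$, $\gamma$ or $\varepsilon_0$.

If $\varepsilon>\varepsilon_0$, the theorem follows from Proposition 1.4, which gives $t\ge d^2/2$. So let $\varepsilon\le\varepsilon_0$, and suppose for a contradiction that $t\le\gamma d^2L/\varepsilon^2$. Then

$$\varepsilon^2m\le\gamma L,\quad m\le\varepsilon^{-13/6},\quad q\le\varepsilon^4,\quad mq\le\varepsilon,\quad m^2q\le\varepsilon^{-1/3},\quad 1/N=O(q^5).\tag{1}$$

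The letters $a,b,c$ denote columns, and $\mathrm E_a$ is the average over all $N$ columns. We use disjunctness only in the following form. If $S$ is a random list of $d$ columns that contains $a$ with probability at most $2d/N$, then

$$\mathrm E\,|\mathbf M^a\setminus\mathbf M[S]|\ge(1-2d/N)r\ge(1-2\varepsilon)\rho t.\tag{2}$$

### 2.1 Regular rows and good columns

Let $p_i$ be the fraction of ones in row $i$. Applying (2) to independent uniform columns gives $\sum_ip_i(1-p_i)^d\ge(1-2\varepsilon)\rho t$. For $z=sq\in[0,1]$ we have

$$\left(\frac{1-z}{1-q}\right)^d\le e^{1-s},\qquad\text{so}\qquad z(1-z)^d\le\rho se^{1-s}\le\rho\left(1-\Omega(\min\{1,(s-1)^2\})\right).\tag{3}$$

Let $G=\{i:q/2\le p_i\le2q\}$ be the set of *regular* rows. It follows that

$$t-|G|=O(\varepsilon t),\qquad\sum_{i\in G}(p_i-q)^2=O(\varepsilon m).\tag{4}$$

The expected number of irregular rows of column $a$ missed by $n$ independent uniform columns is $\beta_a=\sum_{i\in\mathbf M^a\setminus G}(1-p_i)^n$. Since $z(1-z)^n\le1/n$, we get

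$$\mathrm E_a\beta_a=O(\varepsilon w).\tag{5}$$

From now on, row indices range over $G$. We write $x_a=\mathbf M^a\cap G$ and identify sets with their indicator vectors, so that $p=\mathrm E_ax_a$. An unmarked norm is Euclidean.

For $k\le d$, the function $z\mapsto((1-z)/(1-q))^k$ has derivative $O(1/q)$ on $[0,1]$ and is $\Theta(1)$ on $[0,2q]$. Define

$$\pi_i=q\left(\frac{1-p_i}{1-q}\right)^d.$$

By (3) and (4),

$$\Omega(q)\le\pi_i\le2q,\qquad|\pi_i-q|=O(|p_i-q|),\qquad\|\pi-p\|^2=O(\varepsilon m).\tag{6}$$

Two columns may have a large intersection. The next lemma removes this problem by slightly reweighting the rows of each column.

**Lemma 2.1.** *There is a set of at least $0.9N$ columns, called good, with the following property. Each good column $a$ has a non-negative vector $v_a$ supported on $x_a$ such that*

*(i) $|x_a|=w+O(\sqrt\varepsilon\,w)$ and $\|v_a-x_a\|^2=O(\varepsilon w)$;*

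*(ii) $\langle v_a,x_b\rangle\le m+O(\sqrt\varepsilon\,m)$ for every $b\ne a$;*

*(iii) $\langle v_a-\pi,\ x_b-p\rangle\le O(\varepsilon m)$ for every good $b\ne a$.*

*Proof.* Let $K_a$ be the convex hull of $p$ and the vectors $x_b$ with $b\ne a$. For $y\in K_a$, put

$$\Phi_a(y)=\sum_{i\in x_a}(1-p_i)^n(1-y_i)^{n'}.$$

Each $y\in K_a$ is the mean of a distribution on columns that gives $a$ mass at most $1/N$. Draw $n$ uniform columns and $n'$ columns from this distribution, all independently. By (2),

$$\Phi_a(y)+\beta_a\ge(1-2\varepsilon)\rho t.\tag{7}$$

In particular, $\Delta_a:=\Phi_a(p)+\beta_a-(1-2\varepsilon)\rho t$ is non-negative. Its average is $O(\varepsilon w)$, because $\mathrm E_a\Phi_a(p)\le\rho t$. By (4), the average of $\tau_a:=\sum_{i\in x_a}(p_i/q-1)^2$ is also $O(\varepsilon w)$. Call $a$ good if $\Delta_a+\beta_a+\tau_a$ is at most ten times its average. At least $0.9N$ columns are good.

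Let $a$ be good. Then $\Phi_a(p)=\rho t+O(\varepsilon w)$. Since $\langle\pi,x_b\rangle=q\Phi_b(p)/(1-q)^d$ for every $b$, we have

$$\langle\pi,x_a\rangle=m+O(\varepsilon m),\qquad\langle\pi,p\rangle\le m.\tag{8}$$

By (6), this gives $|x_a|=O(w)$. By Cauchy–Schwarz,

$$\sum_{i\in x_a}|p_i-q|\le q\sqrt{|x_a|\tau_a}=O(\sqrt\varepsilon\,m).$$

Hence both $q|x_a|$ and $\langle x_a,p\rangle$ equal $m+O(\sqrt\varepsilon\,m)$. This proves the first part of (i).

Let $y$ minimize $\Phi_a$ on $K_a$. For $i\in x_a$, define

$$v_{a,i}=\frac{(1-p_i)^n(1-y_i)^{n'-1}}{(1-q)^{d-1}}.$$

The gradient of $\Phi_a$ at $y$ is $-n'(1-q)^{d-1}v_a$. So $y$ maximizes $\langle v_a,\cdot\rangle$ on $K_a$.

The function $g(z)=(1-z)^{n'}$ satisfies $0\le g''\le n'^2$ on $[0,1]$. Therefore

$$g(p_i)-g(y_i)-g'(y_i)(p_i-y_i)=\int_{y_i}^{p_i}\big(g'(z)-g'(y_i)\big)\,dz\ge\frac{(g'(p_i)-g'(y_i))^2}{2n'^2}.$$

By (7) we have $\Delta_a\ge\Phi_a(p)-\Phi_a(y)$, and so

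$$\Delta_a\ge n'(1-q)^{d-1}\langle v_a,y-p\rangle+\frac12\sum_{i\in x_a}(1-p_i)^n\left((1-p_i)^{n'-1}-(1-y_i)^{n'-1}\right)^2.$$

Both terms on the right are non-negative, so each is $O(\varepsilon w)$. The second term gives

$$\sum_{i\in x_a}\left(v_{a,i}-\Big(\frac{1-p_i}{1-q}\Big)^{d-1}\right)^2=O(\varepsilon w).$$

Together with $\tau_a=O(\varepsilon w)$, this completes (i). The first term gives

$$\langle v_a,x_b-p\rangle\le\langle v_a,y-p\rangle=O(\varepsilon m)\qquad\text{for }b\ne a.\tag{9}$$

By (i), $\|v_a-x_a\|_1=O(\sqrt\varepsilon\,w)$, so $\langle v_a,p\rangle=m+O(\sqrt\varepsilon\,m)$. Now (9) yields (ii). For good $b$, (8) gives $\langle\pi,x_b-p\rangle\ge-O(\varepsilon m)$. Subtracting this from (9) yields (iii). □

For good $a$, write $z_a=v_a-x_a$ and define the *core* $X_a=\{i:v_{a,i}\ge1/2\}\subseteq x_a$. Parts (i) and (ii) give

$$|x_a\setminus X_a|=O(\varepsilon w),\qquad|X_a\cap x_b|\le3m\quad\text{for }b\ne a.\tag{10}$$

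The remaining columns are called *bad*, and for them we set $X_a=\emptyset$ and $z_a=0$. Note also that for good $a=b$, the inner product in (iii) is $O(w)$ by Cauchy–Schwarz.

### 2.2 Large sets of columns are spread out

We next show that the cores of many columns cannot concentrate on a few rows.

**Lemma 2.2.** *Let $H$ be a set of at least $1/(\varepsilon q)$ good columns, and let $\sigma_i$ be the fraction of $b\in H$ with $i\in X_b$. Then*

$$\sum_{i:\ \sigma_i\ge8q}\sigma_i^2=O(\varepsilon m).$$

*Proof.* Let $y_i$, $\bar v_i$ and $s_i$ be the averages over $b\in H$ of $x_{b,i}$, $v_{b,i}$ and $z_{b,i}^2$. Then $\sum_is_i=O(\varepsilon w)$. Since $z_b$ is supported on $x_b$, Cauchy–Schwarz gives $(\bar v_i-y_i)^2\le y_is_i$.

Put $B_i=(\bar v_i-\pi_i)(y_i-p_i)$. Averaging Lemma 2.1(iii) over $a,b\in H$ gives

$$\sum_iB_i\le O(\varepsilon m)+O(w/|H|)=O(\varepsilon m).$$

There are three kinds of rows.

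(a) Suppose $y_i<8q$. Write $\bar v_i-\pi_i=(y_i-p_i)+(\bar v_i-y_i)+(p_i-\pi_i)$ and complete the square. This gives

$$B_i\ge-\tfrac14(\bar v_i-y_i+p_i-\pi_i)^2\ge-4qs_i-\tfrac12(p_i-\pi_i)^2.$$

(b) Suppose $y_i\ge8q$ and $\bar v_i<4q$. Then $y_i-\bar v_i\ge y_i/2$, so $s_i\ge y_i/4$. Hence $B_i\ge-2qy_i\ge-8qs_i$.

(c) Suppose $y_i\ge8q$ and $\bar v_i\ge4q$. Then $B_i\ge\bar v_iy_i/4\ge0$.

By (6), the rows of the first two kinds contribute at least $-O(\varepsilon m)$ in total. So those of the third kind contribute $O(\varepsilon m)$. Since $y_i\ge\sigma_i$ and $\bar v_i\ge\sigma_i/2$, every row with $\sigma_i\ge8q$ is of the third kind and has $B_i\ge\sigma_i^2/8$. □

### 2.3 Pairs of rows

Let $P_{ij}$ be the fraction of all columns $b$ with $i,j\in X_b$. We allow $i=j$. Call the ordered pair $(i,j)$ *linked* if $P_{ij}\ge24q^2$.

**Lemma 2.3.** *We have*

$$\sum_{(i,j)\text{ linked}}P_{ij}^2=O(\varepsilon^{3/2}m^2).$$

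*Proof.* For good $a$, let $u_a$ be the coordinatewise minimum of $v_a$ and $x_a$, and let $\tilde u_a=u_a-q\mathbf 1$. By Lemma 2.1(i), $\|u_a\|_1\ge w-O(\sqrt\varepsilon\,w)$. So, for distinct good $a$ and $b$, part (ii) gives

$$\langle\tilde u_a,\tilde u_b\rangle\le\langle v_a,x_b\rangle-q\|u_a\|_1-q\|u_b\|_1+m\le\delta,$$

where $\delta=C_1\sqrt\varepsilon\,m$ for an absolute constant $C_1\ge1$.

Put $\zeta(a,b)=\langle\tilde u_a,\tilde u_b\rangle/\delta$. Then $\zeta(a,b)\le1$ for $a\ne b$, and $\zeta(a,a)=O(q^{-1}\varepsilon^{-1/2})$. Define

$$\psi_a=\left(1,\ \sqrt{2/\delta}\;\tilde u_a,\ \tilde u_a\otimes\tilde u_a/\delta\right)$$

for good $a$, and $\psi_a=0$ for bad $a$. For good $a$ and $b$ we have $\langle\psi_a,\psi_b\rangle=(1+\zeta(a,b))^2\ge0$.

We first show that every real function $f$ on the columns satisfies

$$\|\mathrm E_af(a)\psi_a\|^2\le5\,(\mathrm E_a|f(a)|)^2+O(q)\,\mathrm E_af(a)^2.\tag{11}$$

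We may assume that $f$ vanishes on bad columns. As the inner products $\langle\psi_a,\psi_b\rangle$ are non-negative, we may also assume $f\ge0$. We have

$$\mathrm E_{a,b}f(a)f(b)\zeta(a,b)^3=\delta^{-3}\|\mathrm E_af(a)\tilde u_a^{\otimes3}\|^2\ge0.$$

So the left side of (11) is at most

$$\mathrm E_{a,b}f(a)f(b)\left[(1+\zeta(a,b))^2+\zeta(a,b)^3\right].$$

The polynomial $(1+\zeta)^2+\zeta^3$ is increasing on $\mathbb R$, so the bracket is at most $5$ when $a\ne b$. The terms with $a=b$ contribute $O(q^{-3}\varepsilon^{-3/2}/N)\,\mathrm E_af(a)^2$. By (1), this proves (11).

Put $\bar\psi=\mathrm E_a\psi_a$ and $Z_i=\mathrm E_az_{a,i}\psi_a$. By (11), $\|\bar\psi\|=O(1)$. The function $a\mapsto z_{a,i}$ is supported on at most a fraction $2q$ of the columns. So (11) and Cauchy–Schwarz give $\|Z_i\|^2=O(q)\,\mathrm E_az_{a,i}^2$. Using (6) and Lemma 2.1(i), we obtain

$$\sum_i\|Z_i+(p_i-\pi_i)\bar\psi\|^2=O(\varepsilon m).\tag{12}$$

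Now multiply Lemma 2.1(iii) by $\langle\psi_a,\psi_b\rangle$ and average over $a$ and $b$. Pairs involving a bad column contribute zero. The other terms with $a\ne b$ contribute at most $O(\varepsilon m)\|\bar\psi\|^2$. Those with $a=b$ contribute $O(wq^{-2}\varepsilon^{-1}/N)=O(\varepsilon m)$. With $D_i=\mathrm E_b(x_{b,i}-p_i)\psi_b$, the result is

$$\sum_i\left\langle D_i+Z_i+(p_i-\pi_i)\bar\psi,\ D_i\right\rangle\le O(\varepsilon m).$$

By (12) and Cauchy–Schwarz, $\sum_i\|D_i\|^2=O(\varepsilon m)$.

Coordinate $j$ of the middle block of $D_i$ is $\sqrt{2/\delta}$ times

$$\frac1N\sum_{b\text{ good}}(x_{b,i}-p_i)(u_{b,j}-q)\ \ge\ \frac{P_{ij}}2-6q^2.$$

For linked pairs this is at least $P_{ij}/4$. Hence the sum in the lemma is $O(\delta\varepsilon m)=O(\varepsilon^{3/2}m^2)$. □

Let $\Lambda=C_2\varepsilon^{-2/3}$, where $C_2\ge1$ is an absolute constant. Define $R_a$ to be the set of rows $i\in X_a$ such that

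$$P_{ii}\ge q/4\qquad\text{and}\qquad\sum_{j\in X_a:\ (i,j)\text{ linked}}P_{ij}\le q\Lambda.\tag{13}$$

For a uniform column $a$, the expected number of rows of $X_a$ that fail the first condition is at most $tq/4=w/4$. By Lemma 2.3 and (1),

$$\mathrm E_a\sum_{i,j\in X_a:\ (i,j)\text{ linked}}P_{ij}=\sum_{(i,j)\text{ linked}}P_{ij}^2=O(\varepsilon^{-2/3}qw).$$

So, for large $C_2$, the expected number of rows that fail the second condition is at most $w/10$. Lemma 2.1(i) and (10) give $\mathrm E_a|X_a|\ge0.85w$. Therefore

$$\mathrm E_a|R_a|\ge w/2.\tag{14}$$

### 2.4 Choosing the positives

Let $x_b'=X_b$ for good $b$ and $x_b'=x_b$ for bad $b$. Put $p'=\mathrm E_bx_b'$, so that $p_i'\le2q$. Let $\theta=A\varepsilon$. We may assume $\theta\le1/2$.

Choose columns $a,c_1,\dots,c_n$ independently and uniformly, and let

$$U=x_a'\setminus(x_{c_1}'\cup\dots\cup x_{c_n}').$$

The following definitions depend on $a$. Put $T_b=X_b\cap R_a$ for $b\ne a$, and $T_a=\emptyset$. Let $W(b,c)$ be $1$ if $T_b\cap T_c\ne\emptyset$, and $0$ otherwise. Let $\omega_b=\mathrm E_cW(b,c)$. By (10),

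$$|T_b|\le3m,\qquad\omega_b\le6mq\le6\varepsilon.\tag{15}$$

Give each column $b$ the weight

$$F(b)=\prod_{k=1}^n\frac{1-\theta W(b,c_k)}{1-\theta\omega_b}.$$

This weight is positive and has mean $1$ over the choice of the $c_k$. Also $F(a)=1$, and $F$ is identically $1$ if $a$ is bad. Put

$$\bar F=\mathrm E_bF(b),\qquad h=\mathrm E_b\,(F(b)-1)(x_b'-p').$$

Let $\chi$ be the indicator of the event $\bar F\le2$. Draw $n'$ further columns independently from the probability distribution

$$\nu(b)=\frac1N\left(1+\chi\,\frac{F(b)-\bar F}2\right).$$

Under $\nu$, the mean of $x_b'$ is $p'+\chi h/2$. Let $S$ be the list consisting of $c_1,\dots,c_n$ and these $n'$ columns.

The gain from the bias and the loss from overlaps are measured by

$$Y=\sum_{i\in U}(1-p_i')^{n'-1}h_i\qquad\text{and}\qquad V=\sum_{i\in X_a}h_i^2.$$

Both vanish when $a$ is bad. When $a$ is good, $U\subseteq X_a$.

**Claim 1.** $\mathrm E\,Y\ge\Omega(\theta m)$.

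**Claim 2.** $\mathrm E\,(\bar F-1)^2=O(\theta^2\Lambda)$ and $\mathrm E\,V=O(\theta^2\Lambda mq)$.

We first derive the contradiction from these claims. Let $I$ be the number of rows of $x_a'$ that lie in no $x_b'$ with $b\in S$. Since $\nu(a)\le2/N$, inequality (2) applies. Removing the irregular rows and the rows outside the core, by (5) and (10), we get

$$\mathrm E\,I\ge\rho t-O(\varepsilon w).\tag{16}$$

Given $a,c_1,\dots,c_n$, Taylor's theorem bounds the conditional expectation of $I$:

$$\sum_{i\in U}\left(1-p_i'-\frac{\chi h_i}2\right)^{n'}\le\sum_{i\in U}(1-p_i')^{n'}-\frac{n'}2\chi Y+\frac{n'^2}8V.$$

The first sum on the right has expectation $\sum_ip_i'(1-p_i')^d\le\rho t$. We have $Y^2\le|X_a|V=O(w)V$ and $1-\chi\le(\bar F-1)^2$. So Cauchy–Schwarz and Claim 2 give

$$\mathrm E\,(1-\chi)|Y|=O(\theta^2\Lambda m).$$

Since $n'm=\Theta(w)$ and $n'^2mq=O(w)$, the two claims yield

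$$\mathrm E\,I\le\rho t-\Omega(\theta w)+O(\theta^2\Lambda w).$$

The product $\theta\Lambda=AC_2\varepsilon^{1/3}$ is as small as we wish once $\varepsilon_0$ is small. Thus $\mathrm E\,I\le\rho t-\Omega(A\varepsilon w)$. For large $A$, this contradicts (16).

It remains to prove the claims. Fix a good column $a$. Below, an unmarked $\mathrm E$ refers to the choice of $c_1,\dots,c_n$. For $i\in X_a$, put

$$J_{b,i}=\mathrm E_c\,W(b,c)\,x_{c,i}'\in[0,2q].$$

If $W(b,c)=1$, then $b$ and $c$ are good and different from $a$. In particular, $x_c'=X_c$ in that case.

*Proof of Claim 1.* Fix $i\in X_a$. Since the $c_k$ are independent,

$$\mathrm E\left[\mathbf 1_{i\in U}(F(b)-1)\right]=(1-p_i')^nQ_b,$$

where

$$Q_b=(1+\theta s_b)^n-1,\qquad s_b=\frac{J_{b,i}-p_i'\omega_b}{(1-p_i')(1-\theta\omega_b)}.$$

The denominator lies in $[1/2,1]$, so (15) gives $J_{b,i}-24mq^2\le s_b\le2J_{b,i}$. Using Bernoulli's inequality, and $e^z-1\le2z$ on $[0,1]$, we get

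$$n\theta J_{b,i}-12\theta mq\ \le\ Q_b\ \le\ 4n\theta J_{b,i}.$$

By the symmetry of $W$, we have $\mathrm E_bJ_{b,i}=\mathrm E_c\,\omega_cx_{c,i}'\le12mq^2$. Hence $\mathrm E_bQ_b\le24\theta mq$, and

$$\mathrm E\left[\mathbf 1_{i\in U}h_i\right]=(1-p_i')^n\,\mathrm E_bQ_b(x_{b,i}'-p_i')\ge(1-p_i')^n\left(n\theta\,\mathrm E_bJ_{b,i}x_{b,i}'-O(\theta mq^2)\right).$$

The average $\mathrm E_bJ_{b,i}x_{b,i}'$ is always non-negative. If $i\in R_a$, then $W(b,c)=1$ for all $b,c\ne a$ whose cores contain $i$. So in that case the average is at least $(P_{ii}-1/N)^2\ge q^2/25$, by (13).

Multiply by $(1-p_i')^{n'-1}$ and sum over the $O(w)$ rows of $X_a$. Since $(1-p_i')^{d-1}=\Theta(1)$, this gives

$$\mathrm E\,Y\ge\Omega(\theta q)\,|R_a|-O(\theta m^2q).$$

The inequality also holds for bad $a$, where $Y=0$ and $R_a=\emptyset$. Averaging over $a$, and using (14) and $mq\le\varepsilon$, proves the claim.

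*Proof of Claim 2.* We begin by showing that every column $b$ satisfies

$$\sum_{i\in X_a}J_{b,i}^2=O(q^2m\Lambda).\tag{17}$$

The union bound gives $J_{b,i}\le\sum_{j\in T_b}P_{ij}$. Let $\alpha_i$ be the part of this sum that comes from linked pairs. The remaining part is at most $72mq^2$. Since also $J_{b,i}\le2q$, we get

$$J_{b,i}^2\le4q\alpha_i+O(m^2q^4).$$

As $T_b\subseteq R_a$, condition (13) gives $\sum_{i\in X_a}\alpha_i\le3mq\Lambda$. The left side of (17) is therefore $O(q^2m(\Lambda+m^2q))$, and $m^2q\le\Lambda$ by (1). This proves (17).

Next, define

$$\kappa(b,b')=\frac1q\,\mathrm E_cW(b,c)W(b',c).$$

By (15) and the union bound,

$$\kappa(b,b')\le6m,\qquad\kappa(b,b')\le\frac1q\sum_{i\in T_{b'}}J_{b,i}.\tag{18}$$

The covariance $\Gamma(b,b')=\mathrm E\,(F(b)-1)(F(b')-1)$ satisfies

$$\Gamma(b,b')=\left(1+\theta^2\,\frac{q\kappa(b,b')-\omega_b\omega_{b'}}{(1-\theta\omega_b)(1-\theta\omega_{b'})}\right)^n-1\le e^{\theta^2\kappa(b,b')}-1,$$

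because the denominator is at least $1/2$ and $nq\le1/2$.

Call $(b,b')$ *exceptional* if $\theta^2\kappa(b,b')>1$. For all other pairs, $\Gamma(b,b')\le2\theta^2\kappa(b,b')$. For exceptional pairs, (1) and (18) give

$$\Gamma(b,b')\le e^{6A^2\gamma\ln N}\le N^{1/10},$$

provided $\gamma$ is small.

We now show that exceptional pairs are rare. Fix $b$, and let $H$ be the set of $b'$ for which $(b,b')$ is exceptional. All members of $H$ are good. Suppose $|H|\ge1/(\varepsilon q)$. With $\sigma_i$ as in Lemma 2.2,

$$\sum_{i\in X_a}\sigma_i^2\le O(\varepsilon m)+64q^2|X_a|=O(\varepsilon m).$$

Average the second inequality of (18) over $b'\in H$, and apply Cauchy–Schwarz and (17). This gives

$$1<\frac{\theta^2}q\sum_{i\in X_a}J_{b,i}\sigma_i=O\left(\theta^2m\sqrt{\varepsilon\Lambda}\right)=O\left(A^2\gamma L\varepsilon^{1/6}\right)=O(A^2\gamma),$$

which is false for small $\gamma$. Hence at most a fraction $1/(\varepsilon qN)$ of all pairs are exceptional. By (1),

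$$\mathrm E_{b,b'}\left[N^{1/10}\,\mathbf 1_{(b,b')\text{ exceptional}}\right]\le\frac1{\varepsilon qN^{9/10}}=O(\theta^2q).\tag{19}$$

By (15), $\mathrm E_{b,b'}\kappa(b,b')=\mathrm E_c\,\omega_c^2/q\le36m^2q=O(\Lambda)$. Together with (19), this gives the first bound of the claim:

$$\mathrm E\,(\bar F-1)^2=\mathrm E_{b,b'}\Gamma(b,b')=O(\theta^2\Lambda).$$

For the second bound, write $h_i=g_i-p_i'(\bar F-1)$, where $g_i=\mathrm E_b(F(b)-1)x_{b,i}'$. By the first bound,

$$\mathrm E\sum_{i\in X_a}p_i'^2(\bar F-1)^2=O(wq^2\theta^2\Lambda)=O(\theta^2\Lambda mq).$$

We also have

$$\mathrm E\sum_{i\in X_a}g_i^2=\mathrm E_{b,b'}\,\Gamma(b,b')\,|X_a\cap x_b'\cap x_{b'}'|.$$

In an exceptional pair $b\ne a$, so the intersection has size at most $3m$ by (10). By (19), such pairs contribute at most $O(\theta^2mq)$. The other pairs contribute at most

$$2\theta^2\,\mathrm E_{b,b'}\,\kappa(b,b')\,|X_a\cap x_b'\cap x_{b'}'|=\frac{2\theta^2}q\,\mathrm E_c\sum_{i\in X_a}J_{c,i}^2=O(\theta^2\Lambda mq),$$

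by (17). Hence $\mathrm E\,V=O(\theta^2\Lambda mq)$. Both bounds hold uniformly for good $a$ and trivially for bad $a$. This proves Claim 2, and with it Theorem 1.5. □
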